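\documentclass[11pt,3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\biboptions{numbers,square,sort}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\BC}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SB}{\mathbb{S}}
\newcommand{\VCG}{\mathrm{VCG}}

\begin{document}
\begin{frontmatter}

\title{A short proof of two guarantees of least core selecting payments in inter-area reserve exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Karaca, Delikaraoglou and Kamgarpour proposed a market for inter-area transmission capacity with quasilinear utilities and with bids that vanish at a default allocation. Their main theorem says that least core selecting payments give every area a nonnegative revealed utility, and that a group of areas can exceed its Vickrey--Clarke--Groves utility as one merged area by no more than the least core relaxation. We prove both statements in a few lines, at full generality. The first comes from one explicit redistribution of losses, and the second from one core inequality.
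\end{abstract}

\end{frontmatter}

\section{Introduction}

Neighboring power systems can exchange reserves only if some capacity of the links between them is set aside for that purpose. Karaca, Delikaraoglou and Kamgarpour~\cite{KDK} let the areas bid for these shares. The core of the resulting game may be empty, so they choose payments from the least core~\cite{MPS}. Their main theorem~\cite[Theorem~1]{KDK} gives two guarantees for such payments. Group manipulation is bounded in terms of the Vickrey--Clarke--Groves (VCG) mechanism, and the mechanism is individually rational.

Each guarantee has a predecessor. The manipulation bound descends from the result of Day and Milgrom on shill bidding in core-selecting auctions~\cite[Theorem~1]{DM}. Its proof in~\cite{KDK} rewrites the least core through upper bounds, builds a merged bid for the group, matches the outcomes of two markets by a tie-breaking rule, and then applies the incentive compatibility of VCG.

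The proof of individual rationality in~\cite{KDK} is adapted from Maschler, Peleg and Shapley~\cite[Theorem~2.7]{MPS}. It supposes that some area has a negative revealed utility and shows that all coalitions omitting this area have strict slack. It then chooses a sufficiently small transfer, checks the coalitions with and without the area separately, and reaches a contradiction. The same contradiction is used for a related game in~\cite{KDHK}. The most recent proof we know, given for flow games by Lu, Xiao and Fang~\cite[Lemma~2]{LXF}, follows these steps too, with the transfer defined by a minimum over coalitions.

This note simplifies both arguments. For individual rationality, we cancel all losses at once and divide their total equally among all areas. A single identity then handles every coalition, so the strict slack step, the small parameter and the separate treatment of the two kinds of coalitions all disappear. For the manipulation bound, we apply Day and Milgrom's idea directly to the payments, which removes the four steps listed above. We add no assumption to the model of~\cite{KDK} and use no outside result. The same computation bounds the areas' total revealed loss when the payments are selected from a larger $\epsilon$-core.

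\section{Least core selecting payments}

\subsection{Market framework}

We recall the model of~\cite{KDK}. There is a set $A$ of $n$ areas and a set $E$ of links, each joining two areas. The links at area $a$ form the set $E_a$, and the links with both ends in $R\subseteq A$ form the set $E^R$. An allocation is a vector $\chi$ in a given set $\SB\subseteq[0,1]^E$, and $\chi'\in\SB$ is the default allocation.

Area $a$ has a true valuation $v_a$ and submits a bid $b_a$. Both depend on $\chi$ only through $\chi_{E_a}$, and both vanish at $\chi'$. We give them the value $-\infty$ outside their domains, so that the feasibility constraints of the areas need not be written separately. No continuity, monotonicity or concavity is required. As in~\cite{KDK}, the maxima below are assumed to be attained.

For a profile $\BC=\{b_a\}_{a\in A}$, a coalition $R\subseteq A$ can change only its own links. Its value is
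\begin{equation}\label{eq:V}
V(\BC_R)=\max\Big\{\sum_{a\in R}b_a(\chi)\ \Big|\ \chi\in\SB,\ \ \chi_e=\chi'_e\ \ \forall e\in E\setminus E^R\Big\}.
\end{equation}
In particular, $V(\BC_\emptyset)=0$. We write $V(\BC)=V(\BC_A)$ and $\BC_{-S}=\BC_{A\setminus S}$. The market implements a maximizer $\chi^*$ of~\eqref{eq:V} for $R=A$ and charges area $a$ a payment $p_a$. The true and the revealed utility of the area are
\[
u_a=v_a(\chi^*)-p_a,\qquad \bar u_a=b_a(\chi^*)-p_a.
\]
For $x\in\R^A$, we abbreviate $\sum_{a\in R}x_a$ to $x(R)$.

\begin{definition}[Individual rationality]
A mechanism is individually rational if $\bar u_a\ge0$ for every area and every bid profile.
\end{definition}

\begin{definition}[Least core selection]
For $\epsilon\ge0$, the $\epsilon$-core is
\[
K(\BC,\epsilon)=\big\{x\in\R^A\ \big|\ x(A)=V(\BC),\ \ x(R)\ge V(\BC_R)-\epsilon\ \ \forall R\subseteq A\big\}.
\]
Let $\epsilon^*(\BC)$ be the smallest $\epsilon\ge0$ for which this set is nonempty. A payment rule is least core selecting if $\bar u\in K(\BC,\epsilon^*(\BC))$ for every profile $\BC$.
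\end{definition}

The smallest $\epsilon$ exists because it is the value of a feasible linear program that is bounded below. Since $\epsilon\ge0$, the inequalities for $R=\emptyset$ and $R=A$ are automatic, and including them does not change the set.

It remains to specify the benchmark for a group $S$. Let $S$ enter a VCG mechanism as one area and report its joint valuation $v_S=\sum_{a\in S}v_a$. The market picks an allocation $\tilde\chi\in\SB$ that maximizes $v_S+\sum_{a\notin S}b_a$, and it charges the group the Clarke payment $V(\BC_{-S})-\sum_{a\notin S}b_a(\tilde\chi)$. The utility of the group is therefore
\begin{equation}\label{eq:vcg}
u_S^{\VCG}=\max_{\chi\in\SB}\Big[\sum_{a\in S}v_a(\chi)+\sum_{a\notin S}b_a(\chi)\Big]-V(\BC_{-S}).
\end{equation}
This quantity does not depend on the bids of $S$. In~\cite{KDK}, the merged area first optimizes over its internal links. That can only increase~\eqref{eq:vcg}, so a bound in terms of~\eqref{eq:vcg} implies theirs. \ref{app:A} gives the details and corrects a misprint in their definition.

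\subsection{A direct proof of the two guarantees}

\begin{theorem}[{\cite[Theorem~1]{KDK}}]\label{thm:main}
In the market~\eqref{eq:V}, every least core selecting payment rule has the following properties.
\begin{enumerate}
\item[(i)] For every profile $\BC$ and every nonempty $S\subsetneq A$,
\[
\sum_{a\in S}u_a\le u_S^{\VCG}+\epsilon^*(\BC).
\]
Hence, if $\epsilon^*(\BC)\le\bar\epsilon$ for all admissible profiles, no joint choice of admissible bids earns $S$ more than $u_S^{\VCG}+\bar\epsilon$.
\item[(ii)] The mechanism is individually rational.
\end{enumerate}
\end{theorem}

The only property of the network that we need is the following one, which is also noted in~\cite{KDK}.

\begin{lemma}\label{lem:mono}
If $R\subseteq R'\subseteq A$, then $V(\BC_R)\le V(\BC_{R'})$.
\end{lemma}
\begin{proof}
A maximizer of~\eqref{eq:V} for $R$ is feasible for $R'$. It leaves every link of an area in $R'\setminus R$ at its default, so these areas add zero to the objective.
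\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\BC$ and write $\epsilon=\epsilon^*(\BC)$.

\textit{(i)} The payments sum to $V(\BC)-\bar u(A)=0$, so $S$ receives what the other areas pay. Thus
\[
\sum_{a\in S}u_a=\sum_{a\in S}v_a(\chi^*)+\sum_{a\notin S}b_a(\chi^*)-\bar u(A\setminus S)\le u_S^{\VCG}+\epsilon,
\]
where we used $\bar u(A\setminus S)\ge V(\BC_{-S})-\epsilon$ and took $\chi=\chi^*$ in~\eqref{eq:vcg}.

\textit{(ii)} Let $D=\{a\mid \bar u_a<0\}$, let $d=-\bar u(D)\ge0$ be the total loss, and set
\[
y_a=\max\{\bar u_a,0\}-d/n.
\]
Then $y(A)=\bar u(A)=V(\BC)$. For every $R\subsetneq A$, the inequality of the coalition $R\cup D$ and Lemma~\ref{lem:mono} give
\begin{equation}\label{eq:key}
y(R)=\bar u(R\cup D)+\Big(1-\frac{|R|}{n}\Big)d\ \ge\ V(\BC_R)-\Big(\epsilon-\frac dn\Big).
\end{equation}
At $R=\emptyset$ this reads $\epsilon-d/n\ge0$. So $y\in K(\BC,\epsilon-d/n)$, and the minimality of $\epsilon$ gives $d=0$.
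\end{proof}

In words, \eqref{eq:key} says that any coalition could recruit all the losing areas without lowering its value. Cancelling the losses therefore leaves every coalition a margin of at least $d$, and a proper coalition pays at most $d-d/n$ toward the cancellation.

Two ingredients of the proof are inherited. Bounding a group through the core inequality of its complement is the idea of~\cite{DM}. Adding a losing area to a coalition, and compensating that area by equal contributions, is the idea of the perturbation proofs in~\cite{MPS,KDK,LXF}. What differs here is the comparison vector $y$. It is given in closed form and does not depend on the slack of any coalition, which is why one line verifies all the inequalities. The explicit form also yields a quantitative statement.

\begin{corollary}\label{cor:approx}
In the market~\eqref{eq:V}, suppose that $\bar u\in K(\BC,\epsilon)$ for some $\epsilon\ge\epsilon^*(\BC)$. Then $\sum_{a\in S}u_a\le u_S^{\VCG}+\epsilon$ for every nonempty $S\subsetneq A$, and
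\[
\sum_{a\in A}\max\{-\bar u_a,0\}\le n\,\big(\epsilon-\epsilon^*(\BC)\big).
\]
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses the minimality of $\epsilon$ only in its last sentence. For a general $\epsilon$, the membership $y\in K(\BC,\epsilon-d/n)$ gives $\epsilon^*(\BC)\le\epsilon-d/n$.
\end{proof}

\section{An illustrative example}

Take a triangle of areas $a_1,a_2,a_3$ and a fourth area $a_4$ linked to $a_1$. Let $\chi'=0$, and let $\SB$ consist of the vectors in $\{0,1\}^E$ with at most one nonzero entry. Opening a link of the triangle is worth $1/2$ to each of its ends, opening the remaining link is worth nothing, and all areas bid truthfully. A coalition then has value $1$ if it contains at least two areas of the triangle, and value $0$ otherwise.

For $x\in K(\BC,\epsilon)$ and distinct $i,j\le3$, the coalition $A\setminus\{a_i\}$ forces $x_{a_i}\le\epsilon$, and the coalition $\{a_i,a_j\}$ forces $x_{a_i}+x_{a_j}\ge1-\epsilon$. Hence $\epsilon\ge1/3$, and the only solution at $\epsilon=1/3$ is $(1/3,1/3,1/3,0)$. This vector satisfies all the other inequalities, so it is the least core. For $S=\{a_1\}$ we have $u_S^{\VCG}=1-1=0$, and the first inequality of Theorem~\ref{thm:main}(i) is an equality.

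Now consider $\bar u=(0.4,0.4,0.4,-0.2)$, which lies in $K(\BC,0.4)$. Here $d=0.2$, and the proof constructs $y=(0.35,0.35,0.35,-0.05)$. The largest shortfall of a coalition falls from $0.4$ to $0.35$, exactly the amount $d/n$ promised by~\eqref{eq:key}. Note that $y$ need not be nonnegative itself. It only certifies that $\bar u$ is outside the least core.

To conclude, the manipulation bound needs only budget balance and the inequality of the complementary coalition. Individual rationality needs only a nondecreasing value function with $V(\BC_\emptyset)=0$, together with the minimality of $\epsilon^*$.

\appendix

\section{The merged area}\label{app:A}

The merged area of~\cite{KDK} settles the links in $E^S$ on its own. Its valuation is
\[
v_j(\chi)=\max\big\{v_S(\xi)\ \big|\ \xi\in[0,1]^E,\ \ \xi_e=\chi_e\ \ \forall e\in E\setminus E^S\big\}.
\]
Its truthful VCG utility is~\eqref{eq:vcg} with $v_j$ in place of $v_S$. This includes the amount $v_j(\chi')$, which~\cite{KDK} credits to the group before the market opens. Taking $\xi=\chi$ shows that $v_j\ge v_S$. Their benchmark is thus at least $u_S^{\VCG}$, and Theorem~\ref{thm:main}(i) implies their statement.

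The February 2021 version of~\cite{KDK} prints a minimum in this definition. The proof there uses the fact that merging preserves the market value, which requires a maximum. With a minimum, the statement would be false. To see this, take the path $a_1,a_2,a_3$ with $\chi'=0$ and $\SB=\{0,1\}^E$, and let all valuations be defined on this set. For any bids, assigning $V(\BC)$ to $a_2$ gives a point of $K(\BC,0)$, since coalitions without $a_2$ have value zero. So one may take $\bar\epsilon=0$. Let $v_{a_1}(\chi)=\chi_{(a_1,a_2)}$, let the other valuations be zero, and let the bids be truthful. The group $S=\{a_1,a_2\}$ then receives at least $V(\BC_S)=1$, whereas a minimum would make its merged valuation and its VCG utility zero.

\end{document}
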